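# Approximate Counters for Frequency Caps and the Limits of Double-Logarithmic Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of distinct keys among $m$ streamed or distributed elements can be estimated to relative error $\varepsilon$ from a composable sketch of $O(\varepsilon^{-2}+\log\log m)$ bits. We ask which other frequency statistics $\sum_x f(w_x)$ can be counted this cheaply.

We show that every concave $f$ has a composable counter of $\log\log m+O(\varepsilon^{-2})$ bits. This includes the frequency caps $\min\{w,T\}$. For caps the bound is optimal, and earlier counters of double-logarithmic size had a fixed bias.

We then show that being close to concave is necessary. If $f$ is a factor $\Lambda\le m$ away from every concave function, then $\Omega(\log\Lambda)$ bits are needed, even with a random oracle. When $f(w)/w^p$ is non-increasing for some $p<2$, the streaming space for fixed accuracy is $\Theta(\log\log m+\log\Lambda)$, up to squaring the stream length. For arbitrary non-decreasing $f$ we determine the space up to a polynomial, with no hidden factors of $\log m$. This gives a zero-one law for counters of $\mathrm{poly}(\log\log m)$ bits.

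## 1 Introduction

A log of ad opportunities, queries or packets consists of *elements*, each carrying a *key* such as a user or a flow. The *frequency* $w_x$ of a key $x$ is the number of its elements, which may be scattered through a stream or across machines. Many questions about such data ask for a *frequency statistic*
$$F=\sum_x f(w_x),$$
where $f$ is non-decreasing and $f(0)=0$.

The distinct count and the total count are the familiar cases. Between them lie the *frequency caps* $\mathsf{cap}_T(w)=\min\{w,T\}$, which count the impressions available to a campaign that shows each user at most $T$ ads [10]. The nonnegative combinations of caps are exactly the concave functions $f$.

Cohen [10] estimates cap statistics from a sample of $O(\varepsilon^{-2})$ keys, each taking about $\log m$ bits. Distinct counters are much smaller. Given shared hash functions, they need only $O(\varepsilon^{-2}+\log\log m)$ bits [14, 19], and they can be merged. An appendix of [10] gives a cap counter of double-logarithmic size that may be low by a factor of $1-1/e$, and leaves reducing this error to future work.

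Cohen [11] later obtained accurate double-logarithmic counters for mixtures of the *soft caps* $1-e^{-\zeta w}$. For hard caps and general concave functions, that method leaves an error of 12%.

Two questions remain. Can every concave statistic be counted as cheaply as distinct keys? And does concavity mark a real boundary, or only the reach of one technique? The known zero-one laws [5, 6] do not address either question, because they ignore logarithmic factors.

### Contributions and Road Map

We answer both questions. Section 2 fixes the model, and Section 3 presents a framework for composable counters of bounded size.

In Section 4 we construct, for every concave $f$, a composable counter of
$$\log\log m+O(\varepsilon^{-2})$$
bits (Theorem 4.1). The constant does not depend on $f$. We write the hard cap as an integral involving soft caps with *complex* parameters. Parameters with a large imaginary part are expensive to measure, but they contribute so little that the total cost is a convergent series.

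In Section 5 we show that superlinear growth costs space. Let $\Lambda_1(m)$ be the largest factor by which $f(w)/w$ increases on $\{1,\dots,m\}$. Up to a factor of two, this is the multiplicative distance from $f$ to a concave function. We prove that $\Omega(\log\min\{\Lambda_1,m\})$ bits are necessary (Theorem 5.1). Thus the moments $\sum_x w_x^p$ have double-logarithmic counters for $p\le1$, and need $\Omega(\log m)$ bits for every $p>1$. The proof treats the counter as a Markov chain and does not use communication complexity.

In Section 6 we give matching counters. For every non-decreasing $f$, four explicit growth parameters determine the space up to a polynomial (Theorem 6.3). The zero-one law follows (Corollary 6.4). For subquadratic $f$ and fixed $\varepsilon$, we obtain the tight streaming bound
$$\Theta(\log\log m+\log\Lambda_1)$$
(Theorem 6.5). Such an $f$ has streaming counters of $O(\log\log m)$ bits if and only if it is within a polylogarithmic factor of a concave function.

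Our results concern the statistic of the whole data set, rather than of segments chosen at query time. We do not optimize running time.

## 2 Preliminaries

Throughout, $f$ is non-decreasing on the nonnegative integers, with $f(0)=0$ and $f(1)=1$. The data has at most $m$ elements, $m$ is sufficiently large, and $0<\varepsilon\le1/2$. Logarithms are in base 2. We call $F$ the *value* of the data.

**Counters.** A counter of $s$ bits has at most $2^s$ states, an initial state, an update rule that maps a state and a key to a state, and an output rule. The rules may depend on $f$, $m$ and $\varepsilon$, and may use fresh coins. They may also use a random oracle, which is not charged for, as in [10, 11, 14].

Space is measured between operations, and all information about the input must be held in the state. In particular, the update rule is not told its position in the stream.

A counter is *$\varepsilon$-accurate* if on every input its output lies in $(1\pm\varepsilon)F$ with probability at least $2/3$. It is *composable* if it also has a rule for merging two states, and the guarantee holds however the data is partitioned and merged. We write
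$$\mathsf{Str}_f(m,\varepsilon)\le\mathsf{Comp}_f(m,\varepsilon)$$
for the least sizes of streaming and of composable $\varepsilon$-accurate counters. Our upper bounds hold for any universe of keys. In the lower bounds, the size of the universe is at least the cube of the allowed stream length.

**Growth parameters.** For $q=1,2$ let
$$\Lambda_q(m)=\max_{1\le y\le w\le m}\ \frac{f(w)/w^q}{f(y)/y^q}.$$
If a concave $g$ satisfies $f\le g\le\alpha f$ on $\{0,\dots,m\}$, then $\Lambda_1\le\alpha$. Conversely, let $g(0)=0$ and $g(w)=\Lambda_1\min_{1\le y\le m}f(y)(1+w/y)$ for $w\ge1$. This function is concave and satisfies $f\le g\le2\Lambda_1f$.

Call a pair $0\le a<b\le m$ *separated* if $f(b)\ge(1+\varepsilon)f(a)$. Taking maxima over separated pairs, let
$$R_\varepsilon(m)=\max\frac{b}{b-a},\qquad P_\varepsilon(m)=\max\frac{f(b)}{f(b-a)}.$$
These measure how abruptly $f$ can rise. We omit arguments and subscripts when they are clear.

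**Lemma 2.1.** $\mathsf{Str}_f(m,\varepsilon)\ge\log\log m-O(1)$.

*Proof.* Consider the streams of $4^j$ distinct keys, for $0\le j\le\log_4m$. Their intervals of acceptable outputs are disjoint. For a fixed oracle, the success probabilities on these streams therefore sum to at most the number of states. Averaging over the oracle gives $2^s\ge\frac23\log_4m$. ∎

## 3 Counting framework

A *register* is specified by a rate $Z(x)\ge0$ for each key and an integer limit $M\ge1$, both supplied by the oracle. Each element with key $x$ generates an independent $\mathrm{Poisson}(Z(x))$ increment. The register stores $\min\{N,M\}$, where $N$ is the sum of the increments. It is *saturated* if $N\ge M$.

Given the oracle, $N$ is Poisson with mean $\sum_xw_xZ(x)$. Two copies of a register are merged by adding their values and truncating at $M$.

Registers are grouped into *levels*. Level $j$ samples at a rate proportional to $2^{-j}$, so the useful levels depend on the unknown $F$. We discard low levels to stay within a budget $\beta$.

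For each $j$, let $\mathrm{cost}_j$ be a function of the registers at levels $j$ and above. We require it to be non-decreasing in every register, and zero when all of them are zero. A state consists of a *base* $j$ and the registers at levels $j$ and above.

**Algorithm 1 (merge).**

1. Set $j$ to the larger of the two bases.
2. Merge the registers at levels $j$ and above.
3. While $\mathrm{cost}_j>\beta$, discard level $j$ and increase $j$ by one.

An update merges the current state with the registers generated by one element, whose base is the lowest level.

**Lemma 3.1.** Fix the oracle and all increments. If the registers of the full data satisfy $\mathrm{cost}_{j_0}\le\beta$, then for any order of merges the final state contains their exact values at all levels $j\ge j_0$.

*Proof.* The registers of a subset of the data are at most those of the full data. Hence $\mathrm{cost}_{j_0}\le\beta$ for every subset. By induction on the merges, no base exceeds $j_0$. ∎

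The size bound is therefore deterministic, and no union bound over the merges is needed.

## 4 Counters for concave statistics

**Theorem 4.1.** For every concave $f$,
$$\mathsf{Comp}_f(m,\varepsilon)\le\log\log m+O(\varepsilon^{-2}),$$
where the constant is absolute.

The bound is optimal for $\mathsf{cap}_T$ once $m$ exceeds a constant multiple of $T\varepsilon^{-2}$. Lemma 2.1 gives the first term. Repeating each element $T$ times reduces distinct counting to cap counting, and distinct counting needs $\Omega(\varepsilon^{-2})$ bits [26].

### 4.1 Inverting the transform

Let $\Delta_T=f(T)-f(T-1)$ for $1\le T\le m$, and let $\Delta_{m+1}=0$. Put $\gamma_T=T(\Delta_T-\Delta_{T+1})\ge0$. As in [11], for $w\le m$ we have
$$f(w)=\sum_{T=1}^m\gamma_T\min\{1,w/T\}.$$
Let $\nu$ be the finite measure that places mass $\gamma_T$ at $w_x/T$, for each $T$ and each key $x$ in the data. Then $F=\int\min\{1,z\}\,d\nu(z)$. For complex $\zeta$, define
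$$\psi(\zeta)=\int(1-e^{-\zeta z})\,d\nu(z).$$
For real $\zeta>0$ this is a soft cap statistic. In particular, $F/2\le\psi(1)\le F$.

**Lemma 4.2.** There is a fixed function $\kappa$ with $|\kappa(\theta)|=O(1/(1+\theta^2))$ such that
$$F=\psi(1)+\int_{-\infty}^{\infty}\kappa(\theta)\,\psi'(\tfrac12+\mathrm i\theta)\,d\theta .$$
Moreover, $|\psi'(\frac12+\mathrm i\theta)|\le F$ for all real $\theta$.

*Proof.* Let $h(z)=\min\{1,z\}-(1-e^{-z})$. Put $u(z)=e^{z/2}h(z)/z$ for $z>0$, and $u(z)=0$ for $z\le0$.

The function $u$ is continuous. It is smooth on $[0,1]$ and equals $e^{-z/2}/z$ on $[1,\infty)$. Hence $u$ is integrable and $u'$ has bounded variation. Two integrations by parts show that $\kappa(\theta)=\frac1{2\pi}\int u(z)e^{\mathrm i\theta z}dz$ has the stated decay. By Fourier inversion,
$$h(z)=\int\kappa(\theta)\,ze^{-(1/2+\mathrm i\theta)z}\,d\theta\qquad(z>0).$$
Integrate against $\nu$, and use $\psi'(\zeta)=\int ze^{-\zeta z}d\nu$. The last claim follows from $ze^{-z/2}\le\min\{1,z\}$. ∎

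### 4.2 Registers

For a *$(\lambda,r)$-register*, the oracle supplies independent variables $A_{x,T}\sim\mathrm{Poisson}(\lambda\gamma_T)$. The rate is $Z(x)=r\sum_TA_{x,T}/T$. Let
$$X=\sum_{x,T}A_{x,T}\,w_x/T .$$
Given $X$, the total $N$ is $\mathrm{Poisson}(rX)$. The Poisson generating function and the subadditivity of $\min\{1,\cdot\}$ give
$$\mathsf E\,e^{-\zeta X}=e^{-\lambda\psi(\zeta)},\qquad\mathsf E\min\{1,X\}\le\lambda F.\tag{1}$$

Let $k=\lceil C\varepsilon^{-2}\rceil$ for a large absolute constant $C$. We use the levels $-4\le j\le\lceil\log m\rceil+12$. All registers are independent. Level $j$ contains:

- A *pilot* register and $k$ *binary* registers. Each is a $(2^{-j},1)$-register with limit 1.
- For each *band* $\ell=0,\dots,\lceil\frac12\log k\rceil$, a group of $n_\ell=\lceil k2^{-\ell/2}\rceil$ registers with $\lambda=2^{-j-\ell}$ and $r=4^{\ell+1}$. Each has an independent random limit $M$, where $\Pr[M>n]=e^{-n/(4r)}$ for integers $n\ge0$.

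Band $\ell$ measures $\psi'(\frac12+\mathrm i\theta)$ for $\theta\in I_\ell$. Here $I_0=[-1,1]$, and $I_\ell=\{\theta:2^{\ell-1}<|\theta|\le2^\ell\}$ for $\ell\ge1$.

We run Algorithm 1 with a budget $\beta=O(k)$, fixed below. A nonzero register of value $v$ at level $j+i$ contributes $i+2\log(v+1)$ to $\mathrm{cost}_j$. Zero registers contribute nothing.

### 4.3 Estimation

Let $J$ be the highest retained level with a nonzero pilot. We estimate from level $j=J+6$, and output 0 if there is no such level. Set
$$\hat\psi(1)=-2^j\ln\max\{\tfrac12,\ \text{fraction of binary registers that are zero}\}.$$

Consider a register in band $\ell$ and a point $\zeta=\frac12+\mathrm i\theta$ with $\theta\in I_\ell$. If the register is saturated, put $U=V=0$. Otherwise $N$ is known, and we put
$$U=e^{N/(4r)}(1-\zeta/r)^N,\qquad V=e^{N/(4r)}\,\frac Nr\,(1-\zeta/r)^{N-1}.$$
The first factor compensates for saturation. Let $\bar U$ and $\bar V$ be the averages over the band. Put $\hat\psi'(\zeta)=\bar V/(\lambda\bar U)$ if $|\bar U|\ge1/4$, and $\hat\psi'(\zeta)=0$ otherwise. The output is
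$$\hat F=\hat\psi(1)+\mathrm{Re}\sum_\ell\int_{I_\ell}\kappa(\theta)\,\hat\psi'(\tfrac12+\mathrm i\theta)\,d\theta.$$

The following bound is proved in Appendix A.

**Lemma 4.3.** At any fixed level $j$ with $4F\le2^j\le2^{13}F$, we have $\mathsf E(\hat F-F)^2=O(F^2/k)$.

### 4.4 Proof of Theorem 4.1

*Size.* Each level has $n=O(k)$ registers. Since $\sum_{v\ge1}(v+1)^{-2}<1$, the number of states with a given base is at most
$$2^\beta\sum_{\text{arrays}}2^{-\mathrm{cost}}\le2^\beta\prod_{i\ge0}(1+2^{-i})^n\le2^\beta e^{2n}.$$
There are $O(\log m)$ bases. So the counter has $\log\log m+O(k)$ bits.

*The useful levels are retained.* Assume the data is nonempty, so that $1\le F\le m$. Let $j_F=\lceil\log F\rceil$ and $j_0=j_F-4$.

By (1), a register of band $\ell$ at level $j_0+i$ is nonzero with probability at most
$$\mathsf E\min\{1,rX\}\le r\lambda F\le2^{\ell+6-i}.$$
Its limit is independent of this event, and $\mathsf E\log(M+1)=O(\ell+1)$. Summed over $i$, its expected contribution to $\mathrm{cost}_{j_0}$ is
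$$\sum_{i\ge0}\min\{1,2^{\ell+6-i}\}\,\bigl(i+O(\ell+1)\bigr)=O((\ell+1)^2).$$
For a pilot or binary register, the same sum is $O(1)$. Hence
$$\mathsf E\,\mathrm{cost}_{j_0}=O\Big(k+\sum_\ell n_\ell(\ell+1)^2\Big)=O(k).$$
Take $\beta$ to be 100 times this bound. By Markov's inequality and Lemma 3.1, all levels $j\ge j_0$ are retained with probability at least $0.99$.

*Accuracy.* The pilot of level $j$ is zero with probability $e^{-\psi(1)/2^j}$. So the pilot of level $j_0$ is zero with probability at most $e^{-4}$. Some pilot above level $j_F+6$ is nonzero with probability at most $2^{-6}$.

With probability at least $0.96$, the highest nonzero pilot of the full data is therefore at a level $J\in[j_F-4,j_F+6]$. In that case $4F\le2^{J+6}\le2^{13}F$. The pilots are independent of the other registers, so Lemma 4.3 applies conditionally on them. Chebyshev's inequality completes the proof when $C$ is large. ∎

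## 5 Lower bounds

### 5.1 Superlinear growth

**Theorem 5.1.** Let $\alpha\ge1$. Suppose that on every stream of at most $m^2$ elements, a counter of $s$ bits outputs a value in $[F,\alpha F]$ with probability at least $2/3$. Then
$$s\ge\frac13\log\frac{\min\{\Lambda_1(m),m\}}{\alpha}-O(1).$$

After rescaling, an $\varepsilon$-accurate counter satisfies the hypothesis with $\alpha=3$.

When $f$ is superlinear, a key with a tiny share of the elements can dominate $F$. We show that a typical key of this kind changes every transition probability of a small counter by a factor close to 1. The following known perturbation bound [24] then shows that the counter cannot notice the key.

**Lemma 5.2.** Let $A$ and $A'$ be stochastic matrices on $S$ states, with $(1-\eta)A\le A'\le(1+\eta')A$ entrywise. Start both chains at the same state, and stop before each step with probability $1/n$. Let $\pi$ and $\pi'$ be the laws of the final states. Then $\pi'\ge(1-S(\eta+\eta'))\pi$ entrywise.

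*Proof.* Modify each chain so that it returns to its initial state instead of stopping. This preserves the entrywise inequalities. It also makes $\pi$ and $\pi'$ the unique stationary distributions.

By the Markov chain tree theorem (see [21]), the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of its $S-1$ transition probabilities. Therefore
$$\pi'\ge\Big(\frac{1-\eta}{1+\eta'}\Big)^{S-1}\pi\ge(1-S(\eta+\eta'))\,\pi.\qquad∎$$

*Proof of Theorem 5.1.* Let $\Lambda=\min\{\Lambda_1(m),m\}$. Choose $y\le w\le m$ with $f(w)/f(y)\ge\Lambda w/y$. Put
$$t=\lceil w/y\rceil,\qquad n=\frac{\Lambda w}{51\alpha y},\qquad\eta=\frac{50t}{n}\le\frac{5100\alpha}{\Lambda}.$$
We may assume that $\eta<1$, since otherwise the claim is trivial.

A *block* is $y$ consecutive copies of one key. We generate a stream of blocks, stopping before each block with probability $1/n$. In the *plain* stream, each block has an independent uniform key. In the *planted* stream, we first draw a uniform key $x^*$. Each block then uses $x^*$ with probability $\eta$, and an independent uniform key otherwise.

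*The counter distinguishes the two streams.* With probability at least $0.98$ there are at most $50n$ blocks, and hence at most $m^2$ elements.

In the plain stream, these blocks have distinct keys except with probability $0.01$. In that case $\alpha F\le50\alpha nf(y)<f(w)$.

In the planted stream, the probability of stopping before the next planted block is at most $1/(n\eta)$. So there are at least $t$ planted blocks except with probability $t/(n\eta)=0.02$. In that case $F\ge f(w)$.

The probabilities that the output is at least $f(w)$ therefore differ by at least $\frac23(0.97+0.96)-1>\frac14$.

*A small counter cannot distinguish them.* Fix the oracle and let $S=2^s$. Let $A_x$ be the transition matrix of the counter on a block with key $x$. Let $A$ be the average of $A_x$ over the universe.

Apply Markov's inequality to each of the $S^2$ entries. With probability at least $0.99$ over $x^*$, we have $A_{x^*}\le100S^2A$ entrywise. The planted stream has transition matrix $A'=(1-\eta)A+\eta A_{x^*}$, so
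$$(1-\eta)A\le A'\le(1+100\eta S^2)A.$$
By Lemma 5.2, the two final states are within total variation distance $101\eta S^3$.

Averaging over $x^*$ and the oracle gives $\frac14\le0.01+101\eta S^3$. Hence $S^3=\Omega(\Lambda/\alpha)$. ∎

### 5.2 The other parameters

The remaining bounds are standard reductions. We use three known bounds on one-way communication with public coins and constant error.

- *Disjointness* [7]. Suppose $t$ players hold subsets of $[n]$ that are either pairwise disjoint, or share exactly one common element and are otherwise disjoint. Deciding which case holds takes $\Omega(n/t)$ bits in total.
- *Index* [20]. Deciding whether Bob's element lies in Alice's subset of $[n]$ takes $\Omega(n)$ bits.
- *Greater-than* [22]. Comparing two numbers in $[n]$ takes $\Omega(\log n)$ bits.

**Lemma 5.3.** With all parameters evaluated at $m$,
$$\mathsf{Str}_f(m^4,\varepsilon/4)=\Omega\bigl(\min\{\Lambda_2,m\}+\min\{\varepsilon P_\varepsilon,m\}+\log R_\varepsilon\bigr).$$

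*Proof.* The players pass the state of the counter along, with a constant number of repetitions to reduce the error. Additive constants are absorbed by Lemma 2.1.

Let $y\le w$ attain $\Lambda_2$. Put $t=\lceil w/y\rceil$ and $n=\lfloor\min\{f(w)/(4f(y)),\,mt^2\}\rfloor$. Each disjointness player inserts $y$ copies of every key in its set, for a total of at most $6m^3$ elements. The value is at most $f(w)/4$ in one case and at least $f(w)$ in the other. So the counter has $\Omega(n/t^2)$ bits, which gives the first term.

Let $(a,b)$ be separated, with $y=b-a$. Put $n=\lfloor\min\{\varepsilon f(b)/(8f(y)),\,m\}\rfloor$. Alice inserts $y$ copies of each of her keys, and Bob inserts $a$ copies of his. If his key is in her set, the value is at least $f(b)$. Otherwise it is at most $f(a)+nf(y)\le(1-\varepsilon/2)f(b)$. The counter solves Index, which gives the second term.

Finally, let Alice and Bob hold $u,v\in\{1,\dots,\lfloor b/y\rfloor\}$. They insert $uy$ and $b-vy$ copies of one fixed key. Its frequency is at least $b$ if $u\ge v$, and at most $a$ otherwise. The counter solves Greater-than, which gives the third term. ∎

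## 6 Counters for monotone statistics

We round $f$ to a staircase, sample steps of the staircase for each key, and count the sampled steps that the key has climbed. The tests use signed sums, as in CountSketch [8]. Superlinear growth affects the precision of these sums, which is why it enters the size only through $\log\Lambda_1$.

### 6.1 Tables

There is a *step* $i\ge0$ for each $v_i=(1+\varepsilon)^i\le f(m)$. Its height is $d_i=v_i-v_{i-1}$, with $d_0=1$. Let
$$a_i=\max\{w:f(w)\le v_i/(1+\varepsilon)\},\qquad b_i=\min\{w:f(w)\ge v_i\},\qquad y_i=b_i-a_i.$$
The pair $(a_i,b_i)$ is separated. The heights telescope, so for $w\le m$,
$$\frac{f(w)}{1+\varepsilon}\le\sum_{i:\,w\ge b_i}d_i\le\sum_{i:\,w>a_i}d_i\le(1+\varepsilon)f(w).\tag{2}$$

Write $(a_i+b_i)/2=2^{c_i}\sigma_i$, with $c_i$ an integer and $\sigma_i\in(y_i/8,y_i/4]$. Then $2\le2^{c_i}\le b_i/\sigma_i\le8R$.

A *table* has a unit $g>0$ and a width $B$. For each key $x$ and step $i$, the oracle creates $\mathrm{Poisson}(d_i/g)$ *items*. Each item gets a uniform sign and a *cell* $(c_i,\text{bucket})$, with the bucket uniform in $[B]$. All these choices are independent. The *load* of the item is $z=w_x/\sigma_i$.

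An item is *firm* if $w_x\ge b_i$, in which case $z\ge2^{c_i}+2$. It is *possible* if $w_x>a_i$. An item that is not possible has $z\le2^{c_i}-2$.

Let $\mu=F/g$. Let $Y^-\le Y^+$ be the numbers of firm and of possible items. By (2), both are Poisson, with means in $[\mu/(1+\varepsilon),(1+\varepsilon)\mu]$.

Each cell has one register per sign, with limit $M$. An item of key $x$ and step $i$ adds $D/\sigma_i$ to the rate $Z(x)$ of the register for its cell and sign. A cell with first coordinate $c$ *accepts* if one of its registers is saturated, or if the two differ by at least $D2^c$. Let $Y$ be the number of accepting cells.

Interference between items is governed by
$$\rho_q=\max_{1\le w\le m}\ \frac1{f(w)}\sum_id_i\min\{1,w/\sigma_i\}^q\qquad(q=1,2).$$
Note that $1\le\rho_2\le\rho_1$, and that $\mathsf E\sum_{\text{items}}\min\{1,z\}^q\le\mu\rho_q$.

We call $f$ *subquadratic* if $f(w)/w^p$ is non-increasing on the positive integers for some $p<2$.

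**Lemma 6.1.** We have $\rho_1=O(P\Lambda_1\log m)$ and $\rho_2=O(P\Lambda_2\log(2\Lambda_1))$. If $f$ is subquadratic, then $R$, $P$ and $\rho_2$ are bounded in terms of $p$ and $\varepsilon$.

*Proof.* Fix $w$. Put step $i$ in group 0 if $y_i\le w$, and in group $h\ge1$ if $2^{h-1}w<y_i\le2^hw$. Only the groups $h\le\lceil\log m\rceil$ occur.

In group $h$ we have $\min\{1,w/\sigma_i\}\le16\cdot2^{-h}$. The heights in the group sum to at most its largest $v_i$, and $v_i\le f(b_i)\le Pf(y_i)$. Hence
$$\sum_id_i\min\{1,w/\sigma_i\}^q\le16^qP\sum_h2^{-qh}f(\min\{2^hw,m\}).$$
The first two claims follow from $f(\min\{2^hw,m\})\le f(w)\min\{\Lambda_12^h,\Lambda_24^h\}$.

If $f$ is subquadratic, the bound $f(w)2^{ph}$ gives $\rho_2=O(P)$. A separated pair with $a>0$ has $b/a\ge\sqrt{1+\varepsilon}$, so $R=O(1/\varepsilon)$. Finally, $P\le R^2$. ∎

The next lemma is proved in Appendix B.

**Lemma 6.2.** Fix $\mu_0\ge1$ and $\delta\in(0,1)$. Let $n=B\lfloor\log8R\rfloor$ be the number of cells, and put
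$$E=16R+\mu_0\rho_1/\delta,\qquad D=\lceil nE/\delta\rceil,\qquad M=\lceil nDE/\delta\rceil.$$
On any data with $\mu\le\mu_0$, we have $Y^-\le Y\le Y^+$ except with probability $3(\mu\rho_2)^2/B+3\delta$.

### 6.2 The zero-one law

Define
$$\Gamma_\varepsilon(m)=\min\{m,\ \log\log m+\log\Lambda_1+\log R_\varepsilon+\Lambda_2+P_\varepsilon\}.$$

**Theorem 6.3.** For every non-decreasing $f$ and every $\varepsilon\le1/6$,
$$\mathsf{Comp}_f(m,3\varepsilon)\le(\Gamma_\varepsilon(m)/\varepsilon)^{O(1)}\qquad\text{and}\qquad\mathsf{Str}_f(m^4,\varepsilon/4)=\Omega(\varepsilon\,\Gamma_\varepsilon(m)).$$
All constants are absolute.

*Proof.* The lower bound combines Lemma 2.1, Theorem 5.1 and Lemma 5.3. If $\Lambda_2\ge m$, Lemma 5.3 alone suffices. Otherwise we use $\Lambda_1\le m\Lambda_2$, which gives $\log\Lambda_1\le\log\min\{\Lambda_1,m\}+\log\Lambda_2$.

For the upper bound, suppose first that $\Gamma_\varepsilon=m$. Then we hash keys to a range of size $m^3$ and count exactly, using $O(m\log m)$ bits. Otherwise $\Lambda_2\le m$, so $1\le F\le m^4$ on nonempty data.

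*The counter.* Let $K=C/\varepsilon^2$ for a large constant $C$. Level $j$ is a table with unit $2^j$, for $-\lceil\log8K\rceil\le j\le\lceil4\log m\rceil$. Let $Q$ be the number of levels. We use the parameters of Lemma 6.2 with
$$\mu_0=8K,\qquad\delta=1/(100Q),\qquad B=\lceil200(\mu_0\rho_2)^2\rceil.$$
Let $\mathrm{cost}_j$ be the number of levels from $j$ up to the highest nonzero level, or 0 if there is none. Run Algorithm 1 with budget $\beta=\lceil\log(1600KD\rho_1)\rceil$. Output $2^jY$ at the highest retained level $j$ with $Y\ge K$, or 0 if there is none.

*Accuracy.* Let $j_0$ be the level with $4K<\mu\le8K$. A level is nonzero with probability at most $\mathsf E\sum\min\{1,Dz\}\le D\rho_1\mu$. So all levels $j\ge j_0+\beta$ are zero, except with probability $0.01$. Lemma 3.1 then shows that all levels $j\ge j_0$ are retained.

By Lemma 6.2, these levels all satisfy $Y^-\le Y\le Y^+$, except with probability $0.05$. We apply Chebyshev's inequality to $Y^\pm$ in two ranges.

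- At the five levels with $K/4<\mu\le8K$, both $Y^-$ and $Y^+$ are within a factor $1\pm\varepsilon$ of their means, except with probability $O(1/C)$.
- At a level with $\mu\le K/4$, we have $\Pr[Y^+\ge K]=O(\mu/K^2)$. These probabilities sum to $O(1/K)$.

Outside these events, level $j_0$ has $Y\ge K$, and the selected level is one of the five. The output then lies between $\frac{1-\varepsilon}{1+\varepsilon}F$ and $(1+\varepsilon)^2F$.

*Size.* Let $L=\log(K\Lambda_1RP\log m)$. By Lemma 6.1, both $\beta$ and $\log M$ are $O(L)$. The state has
$$O(\log Q+\beta n\log M)=O\bigl(L^2K^2\rho_2^2\log8R\bigr)\tag{3}$$
bits. By Lemma 6.1, this is polynomial in $\Gamma_\varepsilon/\varepsilon$. ∎

Replacing $m$ by $m^4$ changes $\log\log m$ by a constant, so we obtain the following.

**Corollary 6.4 (zero-one law).** For non-decreasing $f$ with $f(0)=0$ and $f(1)=1$, the following are equivalent.

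1. For every fixed $\varepsilon$, $\mathsf{Str}_f(m,\varepsilon)\le(\log\log m)^{O(1)}$.
2. For every fixed $\varepsilon$, $\mathsf{Comp}_f(m,\varepsilon)\le(\log\log m)^{O(1)}$.
3. For every fixed $\varepsilon$, each of $\log\Lambda_1(m)$, $\log R_\varepsilon(m)$, $\Lambda_2(m)$ and $P_\varepsilon(m)$ is at most $(\log\log m)^{O(1)}$.

### 6.3 A tight bound for subquadratic statistics

For subquadratic $f$, the distance from concavity is the only parameter that matters.

**Theorem 6.5.** Let $f$ be subquadratic, and let $L(m)=\log\log m+\log\Lambda_1(m)$. With constants that depend only on $p$ and $\varepsilon$,
$$\mathsf{Str}_f(m,\varepsilon)=O(L(m)),\qquad\mathsf{Str}_f(m^2,\varepsilon)=\Omega(L(m)),\qquad\mathsf{Comp}_f(m,\varepsilon)=O(L(m)^2).$$
In particular, $f$ has streaming counters of $O(\log\log m)$ bits if and only if $\Lambda_1(m)\le(\log m)^{O(1)}$.

The lower bound follows from Lemma 2.1 and Theorem 5.1, since $\Lambda_1(m)\le m$. The composable bound follows from (3) and Lemma 6.1. Appendix C proves the streaming upper bound by keeping only a constant number of tables at a time.

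The following examples show that the space can lie anywhere from $\log\log m$ to $\log m$.

| $f(w)$ | Streaming bits, for fixed $\varepsilon$ |
|---|---|
| any concave function | $\Theta(\log\log m)$ |
| $w\log(1+w)$ | $\Theta(\log\log m)$ |
| $\frac w2\,2^{(\log2w)^\gamma}$, $0<\gamma<1$ | $\Theta((\log m)^\gamma)$ |
| $w^p$, $1<p<2$ | $\Theta(\log m)$ |

## 7 Related Work

The study of frequency statistics in streams goes back to [1]. The closest work to Section 4 is that of Cohen [10, 11]. The decomposition into caps and the use of $\psi$ at real arguments come from [11], and [10] suggests combining several cap parameters.

Cohen and Geri [12] give composable samples for concave statistics. Pettie and Wang [25] construct sketches from Lévy processes, and the variable $X$ of Section 4.2 is an instance of that viewpoint. Chen, Indyk and Woodruff [9] estimate the first $T$ entries of the frequency profile, for constant $T$, in $O(\varepsilon^{-2}+\log m)$ bits and without an oracle.

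Estimating a Lévy measure from derivatives of an empirical transform is standard in statistics [23]. Our allocation of registers to bands follows the principle of multilevel Monte Carlo [15]. Discarding low levels is familiar from distinct counting [19].

Braverman and Ostrovsky [6] characterize the monotone statistics with polylogarithmic sketches, and [5] treats nearly all functions. Our $\Lambda_2$ and $P_\varepsilon$ are quantitative forms of their growth and predictability conditions. The terms $\log\Lambda_1$ and $\log R_\varepsilon$ are invisible at that scale. Our tables combine subsampling in the manner of [17] with signed sums kept as two approximate counts, an idea used by Jayaram and Woodruff [18].

The paper [18] gives double-logarithmic sketches for the moments $p<1$ and for entropy. For $1<p\le2$ it records $\Omega(\varepsilon^{-2})$ as the known lower bound with a random oracle. It also shows that the usual communication settings cannot give a logarithmic one. Braverman and Zamir [3] prove $\Omega(\varepsilon^{-2}\log(\varepsilon^2m))$ for $p=2$. An early version of their paper announced an extension to $1<p<2$, which as far as we know was not retained.

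The proof of Theorem 5.1 builds on the analysis of finite-memory statistical tests by Hellman and Cover [16] and by Leighton and Rivest [21]. Its hard instance is a version of the needle problem with random length. The proof uses the fact that a clock must be stored in the state, and this restriction matters. Braverman et al. [2] solve the fixed-length needle problem, at needle rates of at least $m^{-1/2}$, with $O(\log\log m\cdot\log\log\log m)$ bits when a clock is free.

### Conclusion

Frequency caps, and all concave statistics, can be counted in the space of a distinct counter. Among subquadratic statistics, the further cost is the logarithm of the distance from concavity. For general monotone statistics, the space is determined up to a polynomial.

Two questions are left open. One is whether composable counters can attain the bound $O(L)$ of Theorem 6.5. The other is whether the size in Theorem 4.1 can be combined with fast updates.

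## Appendix A: Variance analysis

We prove Lemma 4.3. Write $\|\xi\|=(\mathsf E|\xi|^2)^{1/2}$. Fix a band $\ell$ and a point $\zeta=\frac12+\mathrm i\theta$ with $\theta\in I_\ell$. Let $G=e^{-\lambda\psi(\zeta)}$.

**First moments.** Given $N$, a register is unsaturated with probability $e^{-N/(4r)}$. The Poisson generating function and its derivative give
$$\mathsf E[U\mid X]=e^{-\zeta X},\qquad\mathsf E[V\mid X]=Xe^{-\zeta X}.$$
By (1) and its derivative in $\zeta$, we have $\mathsf EU=G$ and $\mathsf EV=\lambda\psi'(\zeta)G$.

**Second moments.** Since $\frac14+\theta^2\le r/2$,
$$|1-\zeta/r|^2=1-\frac1r+\frac{1/4+\theta^2}{r^2}\le e^{-1/(2r)}.$$
Averaging over the limit $M$, we get $\mathsf E[|U|^2\mid N]\le e^{-N/(4r)}\le1$ and
$$\mathsf E[|V|^2\mid N]\le e^{1/8}(N/r)^2e^{-N/(4r)}=O(\min\{1,N/r\}).$$
By Jensen's inequality and (1), $\mathsf E\min\{1,N/r\}\le\mathsf E\min\{1,X\}\le\lambda F$. So $\mathsf E|V|^2=O(\lambda F)$.

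**The ratio.** We have $|1-e^{-\zeta z}|\le\min\{2,|\zeta|z\}$, so $|\psi(\zeta)|\le2^{\ell+1}F$. Since $2^j\ge4F$, this gives $\lambda|\psi(\zeta)|\le\frac12$, and hence $|G|>\frac12$. By Chebyshev's inequality, $\Pr[|\bar U|<1/4]\le16/n_\ell$. On that event the error of $\hat\psi'(\zeta)$ is $|\psi'(\zeta)|\le F$.

Otherwise the error is at most $\frac4\lambda|\bar V-\lambda\psi'(\zeta)\bar U|$. The variable $V-\lambda\psi'(\zeta)U$ has mean zero. Its second moment is $O(\lambda F+\lambda^2F^2)=O(\lambda F)$. Using $2^j=O(F)$, we obtain
$$\|\hat\psi'(\zeta)-\psi'(\zeta)\|^2=O\Big(\frac{F^2}{n_\ell}+\frac{F}{\lambda n_\ell}\Big)=O\Big(\frac{2^\ell F^2}{n_\ell}\Big).$$

**Summing the bands.** By Lemma 4.2, $\int_{I_\ell}|\kappa|=O(2^{-\ell})$. By Minkowski's inequality, band $\ell$ contributes
$$O\bigl(2^{-\ell}\cdot2^{\ell/2}F/\sqrt{n_\ell}\bigr)=O\bigl(2^{-\ell/4}F/\sqrt k\bigr)$$
to $\|\hat F-F\|$. These terms sum to $O(F/\sqrt k)$. The omitted part of the integral has $|\theta|>\sqrt k$, and also contributes $O(F/\sqrt k)$.

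Finally, each binary register is zero with probability $e^{-\psi(1)/2^j}>\frac12$. The natural logarithm is 2-Lipschitz on $[\frac12,1]$. So $\|\hat\psi(1)-\psi(1)\|\le2^j/\sqrt k=O(F/\sqrt k)$. Adding the three contributions proves the lemma. ∎

## Appendix B: Table analysis

We prove Lemma 6.2. In a cell, order the loads as $z_1\ge z_2\ge\cdots$, with missing loads equal to 0. Let $\bar z=\min\{1,z\}$. Call the cell *clean* if $z_2\le1$ and the signed sum $\xi$ of $z_2,z_3,\dots$ has $|\xi|\le1$.

**All cells are clean.** Condition on the loads in a cell, and let $\Pi=\sum_{i\ne i'}\bar z_i^2\bar z_{i'}^2$. If $z_2>1$, then $\Pi\ge1$. Otherwise,
$$\mathsf E\,\xi^4\le3\Big(\sum_{i\ge2}z_i^2\Big)^2\le3\Pi,$$
because $z_i^4\le\bar z_1^2z_i^2$ for $i\ge2$. In both cases, the cell fails to be clean with probability at most $3\Pi$.

The items form a Poisson process, and two items share a cell with probability at most $1/B$. So the expected sum of $\Pi$ over all cells is at most $(\mu\rho_2)^2/B$. Thus all cells are clean except with probability $3(\mu\rho_2)^2/B$.

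By Markov's inequality, we also have $\sum_{\text{items}}\bar z\le E-16R$, except with probability $\delta$. Fix an oracle for which both events hold.

**Each cell decides correctly.** Consider a cell with first coordinate $c$. Take the difference of its two totals before truncation, and divide it by $D$. The result has mean $\pm z_1+\xi$ and variance at most $(z_1+E-16R)/D$.

Suppose that $z_1\le16R$. The result deviates from its mean by 1 or more with probability at most $E/D\le\delta/n$. A register saturates with probability at most $DE/M\le\delta/n$. If neither happens, the cell accepts when $z_1\ge2^c+2$ and does not accept when $z_1\le2^c-2$.

Suppose instead that $z_1>16R$. Then the top item is firm. The cell accepts unless the deviation exceeds $z_1-1-8R\ge z_1/4$. This has probability at most $16(z_1+E)/(Dz_1^2)\le E/D\le\delta/n$.

So, except with probability $2\delta$, every cell with a firm top item accepts, and every accepting cell has a possible top item. A firm item has load at least 4, so it is the top item of its clean cell. Hence $Y^-\le Y\le Y^+$. ∎

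## Appendix C: Streaming with a constant number of tables

We prove the streaming upper bound of Theorem 6.5. Constants may depend on $p$ and $\varepsilon$. We construct a $4\varepsilon$-accurate counter, and the theorem follows by rescaling $\varepsilon$.

Since $\sqrt{f(w)}/w$ is non-increasing, $\sqrt f$ is subadditive. By Minkowski's inequality, any two data sets satisfy
$$\sqrt{F(\mathcal D_1\cup\mathcal D_2)}\le\sqrt{F(\mathcal D_1)}+\sqrt{F(\mathcal D_2)}.\tag{4}$$
So a prefix of small value can be ignored. It remains to decide when to open each table.

### C.1 Detectors

A *detector* with unit $g$ creates signed items as a table does, but keeps a single signed total. Let $D_0=\lceil\rho_1\rceil$. When an element arrives, each item of its key adds an independent $\mathrm{Poisson}(D_0/\sigma_i)$ increment to the total, multiplied by the item's sign.

The detector *fires* when, after an element, the absolute total is at least $D_0$. Until then it uses $O(\log(2D_0))$ bits.

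**Lemma C.1.** On a stream of value $F>0$, the detector fires with probability $O(\sqrt{F/g})$. It fails to fire with probability $O(\sqrt{g/F})$.

*Proof.* For the first claim, assume $\mu=F/g\le1$. All final loads are at most 1, except with probability $\rho_2\mu$. The total divided by $D_0$ is the signed sum of the current loads plus a martingale.

We use the chaining bound of [4]. If $0=u_0\le u_1\le\dots\le u_m$ coordinatewise and $\chi$ is a uniform sign vector, then
$$\mathsf E\max_t|\langle\chi,u_t\rangle|=O(\|u_m\|_2).$$
This holds for real vectors by Dudley's inequality, since $\|u_t-u_{t'}\|_2^2\le\|u_t\|_2^2-\|u_{t'}\|_2^2$ for $t'<t$.

So the probability that all loads are at most 1 and the signed sum ever reaches $1/2$ in absolute value is $O(\sqrt{\rho_2\mu})$. Given the items, the martingale has final variance $\sum z/D_0$. By Kolmogorov's inequality, the corresponding probability for the martingale is at most $4\rho_1\mu/D_0\le4\mu$. The first claim follows, since $\rho_2=O(1)$.

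For the second claim, a firm item has load at least 4. By Chebyshev's inequality, its increments sum to at least $D_0$ with probability at least $1/2$. So the number $Y'$ of items whose increments reach $D_0$ dominates a $\mathrm{Poisson}(\mu/3)$ variable.

The signs are independent of the increments. The Littlewood–Offord inequality [13] states that a randomly signed sum with $Y'$ terms of size at least $D_0$ lies in $(-D_0,D_0)$ with probability $O((Y'+1)^{-1/2})$. The expectation of this bound is $O(\mu^{-1/2})$. ∎

### C.2 Epochs

Let $t$ be a large constant. We divide the stream into *epochs* $0,1,2,\dots$. Epoch $j$ runs a fresh detector with unit $2^j$, and ends with the element at which the detector fires. Epoch $\lceil\log(tm^2)\rceil$, if reached, never ends.

**Lemma C.2.** There is an absolute constant $C_0$ with the following property. For each $j<\lceil\log(tm^2)\rceil$, the epochs $0,\dots,j$ together have value at most $C_0t2^j$, except with probability $O(t^{-1/2})$.

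*Proof.* For $i\le j$, let $\tau_i=t2^{(i+j)/2}$. Condition on the start of epoch $i$. Consider the shortest stretch that begins there and has value at least $\tau_i$. If there is none, the epoch has value below $\tau_i$.

Otherwise, by Lemma C.1, the epoch ends within that stretch except with probability $O(t^{-1/2}2^{(i-j)/4})$. By (4), the square root of its value is then at most $\sqrt{\tau_i}+1\le2\sqrt{\tau_i}$.

Summed over $i\le j$, both the failure probabilities and the terms $2\sqrt{\tau_i}$ are geometric series. Applying (4) again proves the lemma. ∎

### C.3 The counter

Let $K=C/\varepsilon^2$ for a large constant $C$, and let $W=\lceil\log(C_0t^2/\varepsilon^2)\rceil$. Table $j$ has unit $2^j/(8tK)$. It is opened at the start of epoch $\max\{0,j-W\}$ and discarded at the end of epoch $j$.

The tables are independent of the detectors. They use the parameters of Lemma 6.2 with
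$$\mu_0=8C_0t^2K,\qquad\delta=0.01,\qquad B=\lceil100(\mu_0\rho_2)^2\rceil.$$
If the stream ends in epoch $J$, we output the unit of table $J$ times its count $Y$.

**Size.** The state holds the epoch number, one detector and $W+1$ tables. By Lemma 6.1, each table has $O(1)$ registers of $O(\log(2\rho_1))$ bits, and $\rho_1=O(\Lambda_1\log m)$. The size is therefore $O(L(m))$.

**Accuracy.** On a nonempty stream we have $1\le F\le m^2$. Let $j_+=\lceil\log(tF)\rceil$. Let $j_-$ be the largest integer with $C_0t2^{j_-}<F$. Except with probability $O(t^{-1/2})$, the following three statements hold.

- We have $J\le j_+$, by Lemma C.1 applied to detector $j_+$.
- We have $J>j_-$, by Lemma C.2. This is trivial if $j_-<0$.
- The epochs numbered at most $j_+-W-1$ have total value at most $C_0t^22^{-W}F\le\varepsilon^2F$, by Lemma C.2.

The first two statements give $F/(C_0t)\le2^J\le2tF$. By the third statement and (4), table $J$ has seen a suffix of value $F'\in[(1-\varepsilon)^2F,F]$. Its parameter $\mu=8tKF'/2^J$ therefore lies in $[K,\mu_0]$.

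Condition on the detectors, and apply Lemma 6.2 and Chebyshev's inequality. Except with probability $0.06+O(1/C)$, the output lies between $\frac{1-\varepsilon}{1+\varepsilon}F'$ and $(1+\varepsilon)^2F'$. It then lies in $(1\pm4\varepsilon)F$. For large $t$ and $C$, the total failure probability is below $1/3$. ∎
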